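\documentclass[twocolumn]{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\par\noindent{\bf Proof.}\ }{\hfill$\blacksquare$\par\medskip}

\newcommand{\W}{\mathcal{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}

\title{A Planar Navigation Function within a Constant Factor of the Safest Approaching Path among Random Convex Obstacles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a static stochastic environment the probability of colliding somewhere along a path is not additive. The safest paths from different starting points may therefore cross, which the trajectories of a planar navigation function cannot do. We show that this costs only a constant factor, when the comparison is with \emph{approaching} paths, along which the distance to the target never increases.\\
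For independent random convex obstacles in the plane and any $\varepsilon>0$, we construct one polynomial navigation function with the following property. From every start outside a set of area $\varepsilon$, the collision probability of the whole trajectory is at most $20$ times that of the safest approaching path, plus $\varepsilon$. The obstacles may overlap, and their number, sizes and distributions are arbitrary. For Gaussian discs the additive term can be dropped.\\
The proof rests on an uncrossing theorem for monotone paths in a grid strip, which loses a factor of at most $6$. We show that this factor cannot be below $2$, and that no constant suffices for disconnected obstacles.
\end{abstract}

\section{Introduction}
A \emph{navigation function} (NF) \cite{KR} encodes the paths from almost all starting points in a single potential. The robot descends its gradient and needs no memory. Convergence has been studied in detail for spherical and convex obstacles \cite{KR,PKR}. When the obstacles are known only through probability distributions, one also wants to know how safe the trajectories are, compared with what is possible.

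One approach is to work with local risks. Hacohen, Shoval and Shvalb \cite{HSS} build a \emph{probability NF} from the convolution of discs with Gaussians, for obstacles that remain disjoint after dilation. In their Section 4 they assert that its gradient minimizes the collision probability among motions that decrease the distance to the target. Their proofs concern critical points, and their risk threshold applies to one position at a time. Local risks are a poor guide to the risk of a whole path: sums over waypoints diverge as the waypoints are refined \cite{JSP,PGB}. Optimal NFs are available for costs that accumulate along the path \cite{HB}, but the collision probability is not such a cost, since a static obstacle that is met twice counts once.

A second approach treats one whole path at a time. Axelrod et al.\ \cite{AKL} certify the risk of a given path. Minimizing it is a probabilistic form of the problem of crossing as few obstacles as possible. For one start and connected planar obstacles, Kumar et al.\ \cite{KLSS} approximate that problem within a constant. For congruent discs, Bereg and Kirkpatrick \cite{BK} show that charging every entry into a disc loses a factor of at most $3$, so in that case one shortest path tree serves all starts. This fails for unequal sizes, because small obstacles can force a path into a large one any number of times.

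A third line of work deals directly with the failure of Bellman's principle. Salzman et al.\ \cite{SHS}, for a different cost, keep several histories at each vertex. Chen et al.\ \cite{CHHR} merge $k$ given paths of a graph into one tree in which each route uses $O(\log k)$ pieces of them, and show that the logarithm is necessary.

This paper proves the assertion of \cite{HSS} in the plane, up to a constant factor and an arbitrarily small set of starts, for a new NF. It also covers overlapping obstacles, general convex shapes and general distributions. We are not aware of an earlier constant-factor bound of this kind for a single planar feedback law, even for discs of unequal radii.

\subsection{Problem formulation}
Let the target be the origin of $\R^2$, let $B_\rho$ be the closed disc of radius $\rho$ about it, and let $\W=B_R$. The robot is a point, and the obstacles are random closed sets $O_1,\dots,O_N\subset\W$. For a compact set $S$ write
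\begin{align*}
r(S)&=\Pr(\text{some $O_j$ meets } S),\\
M(S)&=\textstyle\sum_j\Pr(O_j\text{ meets }S).
\end{align*}
Thus $M$ is the expected number of obstacles hit.

We call a set $O$ \emph{inward connected} if $O\cap B_\rho$ is connected or empty for every $\rho$. Convex sets are inward connected, and so are the configuration obstacles of a translating convex robot among convex bodies. So is the exterior of a disc containing the target, which allows for a disc world that is not centered at the target.

An \emph{approaching path} from $x$ is a continuous path $\pi$ from $x$ to $0$ along which $\|\pi(t)\|$ does not increase. It may wind around the target any number of times. Let $r^*(x)$ and $M^*(x)$ be the infima of $r$ and $M$ over these paths.

Following \cite{KR}, a NF on $\W$ is an analytic Morse function $\W\to[0,1]$ whose only minimum is the target and which equals $1$ exactly on $\partial\W$. Let $\Gamma_x$ be the closure of its descent trajectory from $x$. We ask:
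\begin{quote}\textbf{\textit{Is there one navigation function whose trajectories, from essentially all starts at once, are nearly as safe as the safest approaching paths?}}\end{quote}

\begin{theorem}\label{main}
Let $O_1,\dots,O_N$ be almost surely inward connected, and let $\varepsilon>0$. There are a polynomial NF on $\W$, with the target as its only critical point, and a set $X$ of area less than $\varepsilon$, such that for all $x\in\W\setminus X$
\begin{equation}\label{mainM}
M(\Gamma_x)\le\tfrac{58}{3}M^*(x)+\varepsilon .
\end{equation}
If the obstacles are independent, then also
\begin{equation}\label{mainr}
r(\Gamma_x)\le 20\,r^*(x)+\varepsilon .
\end{equation}
Along every trajectory the distance to the target never exceeds an earlier value by more than $\varepsilon$.
\end{theorem}

For discs whose centers are independent non-degenerate Gaussians, the term $\varepsilon$ in Eq.~\ref{mainr} can be dropped. The same function then serves every permitted probability $\Delta$: outside $X$ it has risk at most $\Delta$ whenever some approaching path has risk at most $\Delta/20$. An error in the robot's own position is shared by all configuration obstacles and makes them dependent. In that case we claim only Eq.~\ref{mainM}.

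The set $X$ cannot be omitted. The trajectories that pass through the interior of a deterministic obstacle come from an open set of starts.

\section{A grid model for collision}\label{grid}
We first work on a grid, where the random obstacles become fixed sets with weights. Section \ref{nf} returns to the plane.

\subsection{Paths and obstacles}
A \emph{node} is a pair $(i,y)$ with \emph{row} $i\in\{0,\dots,T\}$ and \emph{height} $y\in\Z$. Fix signs $e_1,\dots,e_T\in\{-1,0,1\}$. A \emph{path} from $(i,y)$ is a sequence of heights $P_i=y,P_{i-1},\dots,P_0$ with
$$P_{j-1}\in\{P_j,\ P_j+e_j\}.$$
The difference of two paths changes by at most one in each step, so they cannot change order without sharing a node. If $P,Q$ start in the same row, their pointwise minimum $P\wedge Q$ and maximum $P\vee Q$ are paths. Two paths are \emph{comparable} if $P\le Q$ on all their common rows, or $P\ge Q$ on all of them.

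A \emph{strip} is the set of nodes between two paths $L\le U$ from row $T$, including these paths. Until \S\ref{cyl} all nodes and paths lie in a fixed strip. Every node is the start of some path.

An \emph{obstacle} is a set $K$ of nodes with a weight $w_K>0$, and there are finitely many. Two nodes are adjacent if they differ by one in exactly one coordinate. We call $K$ \emph{inward connected} if, for every $i$, its nodes in rows at most $i$ form a connected or empty set. We assume this throughout Sections \ref{grid} and \ref{lanes}. Let $\one_K(P)=1$ if $P$ meets $K$, and $0$ otherwise. Put
$$w(P)=\sum_K w_K\one_K(P),\qquad d(x)=\min_{P\text{ from }x}w(P).$$
For a set $F$ of obstacles, $w(F)$ is its total weight.

No node strictly above a path is adjacent to a node strictly below it. So if $P$ misses $K$, then all nodes of $K$ in the rows of $P$ are on one side of $P$. We may therefore fill each row of $K$ to an interval without changing $\one_K$, and we do so. The rows occupied by $K$ are consecutive, and the intervals in two consecutive rows intersect. In particular, a path cannot jump over $K$ in one step.

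We say that $K$ \emph{lies below} the node $(i,y)$ if it occupies row $i$ and its heights there are less than $y$. \emph{Lies above} is defined likewise. For paths $P,Q$ from the same row,
\begin{equation}\label{sub}
\one_K(P\wedge Q)+\one_K(P\vee Q)\le\one_K(P)+\one_K(Q).
\end{equation}
Indeed, if one of $P,Q$ misses $K$ it passes on one side of $K$, and then so does $P\wedge Q$ or $P\vee Q$. If both miss $K$, then so do both new paths. We also use the following fact and its mirror image:
\begin{quote}
$(\ast)$ If $P\le Q$ start in the same row, $K$ lies below the start of $P$, and $Q$ meets $K$, then $P$ meets $K$.
\end{quote}

\subsection{The halo of an obstacle}
A path that touches an obstacle twice encloses the starts between the two contacts. If they may not cross the path, they must pay for the obstacle too. We shall let a path reuse an obstacle for free only within a region whose starts can afford it.

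A \emph{price} $p$ assigns a number $p_K$ to each obstacle, and $p(P)=\sum_Kp_K\one_K(P)$. It is \emph{admissible for row $i$} if $w_K/2\le p_K\le w_K$ for all $K$, and $p_K=w_K$ whenever $K$ does not occupy row $i$.

For a node $x$, let $p_x^-$ charge $w_K/2$ for the obstacles that lie below $x$ and $w_K$ for all others. By Eq.~\ref{sub}, the cheapest paths from $x$ are closed under $\wedge$. Let $\mathrm{low}(x)$ be the lowest of them. Symmetrically, $p_x^+$ halves the obstacles that lie above $x$, and $\mathrm{high}(x)$ is its highest cheapest path from $x$.

\medskip\noindent{\bf Definition:} The \emph{halo} $Z_K$ consists of the nodes $x$ such that
\begin{enumerate}
\item $x\in K$; or
\item $K$ lies below $x$ and $\mathrm{low}(x)$ meets $K$; or
\item $K$ lies above $x$ and $\mathrm{high}(x)$ meets $K$.
\end{enumerate}

The next proof is an instance of Topkis's monotone comparative statics \cite{Top}.

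\begin{pro}\label{halo}
{\rm(a)} In each row occupied by $K$, the halo $Z_K$ is an interval.\\
{\rm(b)} The obstacles whose halos contain a node $x$ have total weight at most $4d(x)$.\\
{\rm(c)} Let $P$ be a cheapest path from $x$ for a price admissible for the row of $x$. If $K$ occupies that row and $P$ meets $K$, then $x\in Z_K$.
\end{pro}
\begin{proof}
The weight in (b) is at most
$$2p_x^-(\mathrm{low}(x))+2p_x^+(\mathrm{high}(x))\le4d(x).$$

For the other parts let $x=(i,y)$ and $x'=(i,y')$ with $y\le y'$. Let $P$ be a cheapest path from $x'$ for a price $p$ admissible for row $i$, and put $E=\mathrm{low}(x)$. We claim that $E\le P$.

Let $a_J=\one_J(E)-\one_J(E\wedge P)$. By $(\ast)$, $a_J\le0$ if $J$ lies below $x$, and then $p_x^-\le p$ on $J$. Likewise $a_J\ge0$ if $J$ lies above $x$ or contains it, and then $p_x^-\ge p$ on $J$. On all other obstacles the two prices agree. Using Eq.~\ref{sub},
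\begin{align*}
p_x^-(E)-p_x^-(E\wedge P)&\ge p(E)-p(E\wedge P)\\
&\ge p(E\vee P)-p(P)\ge0,
\end{align*}
since $E\vee P$ starts at $x'$. So $E\wedge P$ is a cheapest path from $x$ for $p_x^-$. As $E$ is the lowest one, $E\le P$.

By $(\ast)$, if $K$ lies below $x$ and $P$ meets $K$, then $x\in Z_K$. With its mirror image, the case $x'=x$ gives (c), and the case $P=\mathrm{low}(x')$ gives (a).
\end{proof}

\subsection{Paying once per visit}
A \emph{visit} of $P$ to $Z_K$ is a maximal run of consecutive nodes of $P$ in $Z_K$. Let $n_K(P)$ be the number of visits that contain a node of $K$, and put
$$v(P)=\sum_Kw_Kn_K(P)\ \ge\ w(P).$$
Thus $v$ forgets a payment as soon as the path leaves the halo. To show that this costs little, we let a robot replan at every step and value the obstacles it has already paid for at half price. This is a rent-or-buy rule \cite{KMRS}, and it resembles the sunk-cost planners of \cite{KOR}.

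\begin{pro}\label{walker}
From every node $x$ there is a path $P$ with $v(P)\le2d(x)$.
\end{pro}
\begin{proof}
Let $x_i=x$ be in row $i$, and let $A_{i+1}=\emptyset$. At the node $x_j$ proceed as follows. Let $N_j$ be the set of obstacles that contain $x_j$ and are not in $A_{j+1}$. Charge half price for the members of $A_{j+1}\cup N_j$ that occupy row $j$, and full price for all other obstacles. Let $P^j$ be a cheapest path from $x_j$, let $c_j$ be its price, and let $A_j$ be the set of half-priced obstacles that it meets. If $j>0$, let $x_{j-1}$ be the next node of $P^j$. This defines $P=(x_i,\dots,x_0)$.

Delete the first node of $P^j$ and price the rest at $x_{j-1}$. A member of $A_j$ that it still meets occupies row $j-1$, so it stays at half price. The members of $N_{j-1}$ fall from full price to half price. Hence
$$c_{j-1}\le c_j-\tfrac12w(N_{j-1}).$$
Also $c_i\le d(x)-\frac12w(N_i)$ and $c_0\ge0$. Therefore $\sum_jw(N_j)\le2d(x)$.

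If $x_j\in K$, then $K\in A_j$. Tracing this membership back, there is $k\ge j$ with $K\in N_k$ and $K\in A_l$ for $j\le l\le k$. By Proposition \ref{halo}(c), the nodes $x_k,\dots,x_j$ lie in $Z_K$. So each visit counted by $n_K(P)$ contains a node $x_k$ with $K\in N_k$, and $v(P)\le\sum_jw(N_j)$.
\end{proof}

\section{Non-crossing lanes}\label{lanes}
We now choose one path from each node, called its \emph{lane}, so that no two lanes cross.

\subsection{Lanes in a strip}
\begin{theorem}\label{strip}
In a strip with inward connected obstacles there are pairwise comparable paths $\lambda_x$, one from each node $x$, such that
$$w(\lambda_x)\le6d(x).$$
\end{theorem}

Let $b_K(P)=1$ if $P$ starts in $Z_K$ and meets $K$ before leaving $Z_K$, and $b_K(P)=0$ otherwise. For a set $F$ of obstacles put
$$v_F(P)=v(P)-\sum_{K\in F}w_Kb_K(P).$$
This is the cost of $P$ if the members of $F$ are already paid for at its start.

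\begin{proof}
Process the nodes in order of non-increasing row. The lane of the current node is a path from it that minimizes $v$ among the paths comparable with all earlier lanes. For a lane $\mu$, write $\mu^i$ for its part in rows at most $i$.

For each unprocessed node $x$, in row $i$, we maintain a path $E$ from $x$ and a set $F$ of obstacles such that:
\begin{enumerate}
\item $E$ is comparable with all lanes chosen so far;
\item $v_F(E)\le2d(x)$;
\item each $K\in F$ has a \emph{witness}. This is a lane $\mu$ with $b_K(\mu^i)=1$ such that either $K$ lies below $x$ and $E\le\mu$, or $K$ lies above $x$ and $E\ge\mu$.
\end{enumerate}
Initially $F=\emptyset$, and $E$ is given by Proposition \ref{walker}. Condition 3 places $x$ between $K$ and a node of $Z_K$, so $x\in Z_K$ by Proposition \ref{halo}(a). Hence $w(F)\le4d(x)$. When $x$ is processed, $E$ is a candidate for its lane, and so
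$$w(\lambda_x)\le v(\lambda_x)\le v_F(E)+w(F)\le6d(x).$$

It remains to restore the three conditions for $x$ when another node receives its lane $\lambda$. Put $Q=\lambda^i$. If $E$ and $Q$ are comparable there is nothing to do. Otherwise assume, by symmetry, that $E_i\le Q_i$.

No earlier lane $\mu$ lies between $E$ and $Q$, since that would make them comparable. So either $E$ and $\lambda$ are both $\le\mu$, or both are $\ge\mu$. Let $\lambda'$ be $\lambda$ with its part $Q$ replaced by $E\vee Q$. Then $\lambda'$ and $E\wedge Q$ are on the same side of each earlier lane as $\lambda$ and $E$. In particular $v(\lambda')\ge v(\lambda)$, by the choice of $\lambda$.

Let $G=\{K:b_K(Q)=1\}$. Put $o_K=1$ if a visit of $\lambda$ to $Z_K$ includes row $i$ and meets $K$ in a row greater than $i$, and $o_K=0$ otherwise. Counting visits gives
\begin{align*}
n_K(\lambda')-n_K(\lambda)={}&n_K(E\vee Q)-n_K(Q)\\
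&+o_K\big(b_K(Q)-b_K(E\vee Q)\big).
\end{align*}
The last bracket is non-negative for $K\in G$ and non-positive for $K\notin G$. Therefore
\begin{equation}\label{opt}
v_G(E\vee Q)-v_G(Q)\ge v(\lambda')-v(\lambda)\ge0 .
\end{equation}

Next suppose that $K\in F$ lies above the start of $Q$. Then it lies above $x$, so its witness satisfies $\mu\le E$, and hence $\mu\le Q$. Until $Q$ meets $K$, it runs between $\mu$ and $K$. Since $\mu^i$ stays in $Z_K$ until it meets $K$, so does $Q$, and $K\in G$.

This is the hypothesis of Lemma \ref{exchange} in the Appendix. Let $F'$ be $F$ together with the members of $G$ that lie below $x$. The lemma and Eq.~\ref{opt} give
$$v_{F'}(E\wedge Q)\le v_F(E).$$
Replace $(E,F)$ by $(E\wedge Q,F')$. Conditions 1 and 2 hold. The old witnesses remain valid, and $\lambda$ is a witness for the new members of $F'$.
\end{proof}

For rational weights the lanes can be computed in time polynomial in the size of the grid instance. The function $v$ satisfies the inequality of Eq.~\ref{sub}, by the proof of Lemma \ref{exchange} with all flags zero. So each step reduces to minimizing a submodular function over the paths from one node that lie between two given paths, and \cite{Sch} applies.

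\subsection{Lanes around the target}\label{cyl}
Now take the heights modulo $m\ge3$, so that the nodes form a cylinder. Obstacles, $w$ and $d$ are defined as before. Two paths are \emph{non-crossing} if all their lifts to heights in $\Z$ are comparable.

\begin{pro}\label{cylinder}
On a cylinder with inward connected obstacles, for every $\delta>0$ there are pairwise non-crossing paths $\lambda_x$, one from each node, with
$$w(\lambda_x)\le\tfrac{58}{3}d(x)+7\delta .$$
\end{pro}
\begin{proof}
Let $t_k=4^k\delta$. The \emph{class} of $x$ is the least $k\ge0$ with $d(x)\le t_k$.

In a non-empty class $k$ take a node of largest row, and a lift $Q$ of a path from it with $w(Q)\le t_k$. Consider the strip between $Q$ and $Q+m$. Discard the obstacles met by $Q$. The others, restricted to the rows of $Q$, lift to inward connected obstacles strictly inside the strip. Lift each node $x$ of the class to the strip. A path from $x$ can follow an optimal path until it first shares a node with $Q$ or $Q+m$, and then follow that boundary. So the optimum in the strip is at most $d(x)$. Theorem \ref{strip} gives non-crossing paths $\nu_x$ for the class, with
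$$w(\nu_x)\le6d(x)+t_k\le7t_k .$$

Add the classes in increasing order. The lane $\lambda_x$ follows $\nu_x$ until it first reaches a node on a lane of a lower class, and then follows such a lane. By Lemma \ref{merge} in the Appendix this can be done without creating crossings. By induction on $k$,
$$w(\lambda_x)\le6d(x)+t_k+7\sum_{l<k}t_l .$$
For $k=0$ this is at most $7\delta$. For $k\ge1$ it is at most $6d(x)+\frac{10}{3}t_k$, and $t_k<4d(x)$.
\end{proof}

\section{The navigation function}\label{nf}
Let the obstacles and $\varepsilon$ be as in Theorem \ref{main}, and put $\delta=\varepsilon/30$.

\subsection{From random obstacles to weights}
Let $\pi^\eta$ be the closed $\eta$-neighborhood of a path $\pi$, and let $M^*_\eta(x)$ be the infimum of $M(\pi^\eta)$ over the approaching paths from $x$. The obstacles are closed, so $M(\pi^\eta)$ decreases to $M(\pi)$ as $\eta\to0$. Hence $M^*_\eta$ decreases to $M^*$.

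Both functions are upper semicontinuous on $\W\setminus\{0\}$, and thus measurable. Indeed, multiplying $\pi$ by the complex number $x'/x$ gives an approaching path from $x'$ within distance $\|x'-x\|$ of $\pi$. We can therefore fix $\eta$ such that
\begin{equation}\label{eta}
M^*_\eta(x)\le M^*(x)+\delta
\end{equation}
outside a set $X_1$ of area less than $\varepsilon/2$.

Divide $\W$ into concentric \emph{rings}, numbered $1,2,\dots$ outwards, and into $m\ge3$ equal \emph{sectors}. Make the resulting closed \emph{cells} have diameter at most $\eta/2$. Divide each ring into $2m+1$ thinner rings. These are the rows, row $0$ being the central disc. A node is a pair of a row and a sector. We identify it with their intersection, which lies in one cell. Inside a ring the signs $e_j$ alternate between $1$ and $-1$, and between rings they are $0$.

Let $O_j^\sharp$ be the set of nodes whose cells meet $O_j$. Give each non-empty set $K$ of nodes the weight
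$$w_K=\textstyle\sum_j\Pr(O_j^\sharp=K),$$
and take the sets of positive weight as obstacles. Let $[P]$ be the union of the cells of the nodes of a path $P$. By construction,
\begin{equation}\label{wM}
w(P)=M([P]).
\end{equation}

\begin{pro}\label{disc}
These obstacles are inward connected. If a point $x$ lies in the node $\hat x$, then $d(\hat x)\le M^*_\eta(x)$.
\end{pro}
\begin{proof}
Let $B_\rho$ be the union of the first $k$ rings. Their cells meet $O_j$ exactly when they meet $O_j\cap B_\rho$, which is connected or empty. The cells of these rings that contain a given point are connected through common sides. Hence so are those that meet $O_j$, which proves the first claim.

Let $\hat x$ lie in ring $k_0$ and sector $y_{k_0}$, and let $\pi$ be an approaching path from $z_{k_0}=x$. For $k<k_0$, let $z_k$ be the first point of $\pi$ in ring $k$, and let $y_k$ be a sector containing it. Between $z_{k+1}$ and $z_k$ the path stays in ring $k+1$. The sectors it meets there include a chain from $y_{k+1}$ to $y_k$ of fewer than $m$ steps in one direction.

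Let $P$ keep its sector in ring $k_0$, and follow this chain in each ring $k<k_0$. Every cell of $P$ touches a cell that meets $\pi$. So $[P]\subset\pi^\eta$, and Eq.~\ref{wM} applies.
\end{proof}

\subsection{From lanes to a potential}
Take the lanes of Proposition \ref{cylinder}. Order their lifts lexicographically, reading the heights from row $0$ outwards and putting a word before its extensions. This order is invariant under shifts by $m$. If $\lambda$ precedes $\lambda'$, then $\lambda\le\lambda'$ on their common rows, since they are comparable.

In each row $i$, give every lifted lane $\lambda$ that is present a closed interval $J_i(\lambda)$ of angles, of positive length, inside the open sector that it occupies. Choose these intervals disjoint, periodic, and arranged in the order of the lanes. Give almost all of each sector to the lane that starts at that node.

For $i\ge1$, choose an increasing diffeomorphism $g_i$ of $\R$ that commutes with translation by $2\pi$ and maps each $J_i(\lambda)$ onto $J_{i-1}(\lambda)$. We define curves towards the target, called \emph{leaves}. They are radial, except in a thin layer at the inner edge of each row $i\ge1$. There a leaf that enters at angle $\alpha$ has the angle
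$$(1-\beta(\rho))\,\alpha+\beta(\rho)\,g_i(\alpha),$$
where $\rho=\|x\|$, and $\beta$ passes smoothly from $0$ to $1$ across the layer and is constant near its edges. Let $s(x)$ be the angle at which the leaf through $x$ runs in row $0$. Then $(\rho,s)$ are smooth coordinates on $\W\setminus\{0\}$.

In each node, with row $i$ and lane $\lambda$, take a compact set of interior points that lie outside the thin layer and have their angle in $J_i(\lambda)$. Let $V$ be the union of these sets. Our choices can be made so that $\W\setminus V$ has area less than $\varepsilon/2$. The leaf from such a point runs in the interior of $[\lambda]$ until it reaches the target. Here we use that $\lambda$ changes sector only inside a ring.

Choose $\rho_1>0$ such that $\rho_1<\rho<R-2\rho_1$ on $V$, and
\begin{equation}\label{center}
M(B_{2\rho_1})\le M(\{0\})+\delta .
\end{equation}
By compactness there is $0<\kappa<\min(\rho_1,\varepsilon)$ such that, for every $x\in V$ with lane $\lambda$,
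\begin{equation}\label{tube}
\{\rho_1\le\rho\le\|x\|+\kappa,\ |s-s(x)|\le\kappa\}\subset[\lambda].
\end{equation}

Let $\mathcal A$ be the annulus $\rho_1\le\rho\le R-\rho_1$. Let $\chi(\rho)\in[0,1]$ be smooth, equal to $1$ on $\mathcal A$, and equal to $0$ near $\rho=0$ and $\rho=R$. Fix
$$A>\max_{\mathcal A}\frac{|\nabla(\rho^2)\cdot\nabla s|}{\|\nabla s\|^2},$$
and for an integer $\ell\ge2\pi/\kappa$ put
\begin{equation}\label{phi0}
\varphi_0=\rho^2+\frac{A}{\ell}\,\chi(\rho)\sin(\ell s).
\end{equation}
This is a bowl with shallow, steep grooves along the leaves. Write $\varphi_0=\rho^2+\rho^4(R^2-\rho^2)u$, where $u$ is smooth on $\W$. Replacing $u$ by a polynomial that is $C^1$-close to it gives a polynomial $\varphi$.

\section{Is $\varphi$ nearly safest?}\label{check}
Proposition \ref{isNF} shows that $\varphi/R^2$ is a NF, and Proposition \ref{track} that its trajectories follow the lanes. Both hold when $\ell$ is large enough and the approximation of $u$ is then close enough.

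\begin{pro}\label{isNF}
$\varphi/R^2$ is a NF whose only critical point is the target. Along any trajectory, $\rho$ never exceeds an earlier value by more than $\kappa$.
\end{pro}
\begin{proof}
At fixed $s$,
$$\partial_\rho\varphi_0=2\rho+\tfrac{A}{\ell}\chi'(\rho)\sin(\ell s)\ge\rho$$
for large $\ell$. The coordinate field $\partial_\rho$ is bounded, and $\|\nabla(\varphi-\varphi_0)\|$ is at most an arbitrarily small multiple of $\rho^3$. So $\partial_\rho\varphi>0$ for $\rho>0$. Moreover $\varphi(0)=0$, the Hessian at $0$ is $2I$, and $\varphi=R^2$ on $\partial\W$. This proves the first claim, and all trajectories converge to the target.

We may also assume $|\varphi-\rho^2|<\kappa^2/2$. Since $\varphi$ decreases along a trajectory, $\rho^2$ can rise by less than $\kappa^2$, and hence $\rho$ by less than $\kappa$.
\end{proof}

\begin{pro}\label{track}
If $x\in V$ lies in a node with lane $\lambda$, then $\Gamma_x\subset[\lambda]\cup B_{2\rho_1}$.
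\end{pro}
\begin{proof}
On $\mathcal A$,
$$\nabla\varphi_0\cdot\nabla s=\nabla(\rho^2)\cdot\nabla s+A\cos(\ell s)\|\nabla s\|^2 .$$
Along the descent flow, $s$ is therefore strictly increasing where $\cos(\ell s)=-1$, and strictly decreasing where $\cos(\ell s)=1$. By compactness the same is true for $\varphi$.

By Proposition \ref{isNF}, the trajectory stays in $\mathcal A$, with $\rho\le\|x\|+\kappa$, until it first reaches $\rho=\rho_1$. During this time $s$ is trapped between the nearest value below $s(x)$ with $\cos(\ell s)=-1$ and the nearest value above it with $\cos(\ell s)=1$. Both are within $2\pi/\ell\le\kappa$ of $s(x)$. By Eq.~\ref{tube} this part of the trajectory lies in $[\lambda]$. The rest lies in $B_{2\rho_1}$, again by Proposition \ref{isNF}.
\end{proof}

We can now prove Theorem \ref{main}. Let $X=X_1\cup(\W\setminus V)$ and $x\notin X$. Since $0\in[\lambda]$, Proposition \ref{track} and Eqs.~\ref{wM} and \ref{center} give $M(\Gamma_x)\le w(\lambda)+\delta$. Propositions \ref{cylinder} and \ref{disc} and Eq.~\ref{eta} then give
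$$M(\Gamma_x)\le\tfrac{58}{3}\big(M^*(x)+\delta\big)+8\delta,$$
which implies Eq.~\ref{mainM}.

For independent obstacles, $r\le M\le-\ln(1-r)$. If $r^*(x)\ge1/20$, then $r(\Gamma_x)\le20r^*(x)$ trivially. Otherwise $M^*(x)\le1.03\,r^*(x)$, and so
$$r(\Gamma_x)\le19.92\,r^*(x)+\varepsilon .$$
This proves Eq.~\ref{mainr}. For Gaussian discs, $r^*(x)\ge r(\{0\})>0$, and taking $\varepsilon\le0.08\,r(\{0\})$ removes the additive term. \hfill$\blacksquare$

\section{Some Examples}
Two examples show what can be improved in Theorem \ref{strip}. In both we specify the \emph{open} nodes. Every other node is a one-node obstacle of weight so large that no competitive lane uses it.

\begin{pro}
The factor $6$ in Theorem \ref{strip} cannot be replaced by a number smaller than $2$.
\end{pro}
\begin{proof}
Take the heights $0,1,2$, and let the nodes of height $0$ form one obstacle $K$ of weight $1$. There are $2k$ blocks of six rows, numbered from the target. In the order of travel, the open heights in a block are
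$$\{1,2\},\ \{2\},\ \{1,2\},\ \{0,2\},\ \{1,2\},\ \{2\}.$$
The steps leaving these rows have the signs $1,-1,-1,1,1,0$. The node of height $2$ in the fourth row is an obstacle of weight $1/k$. So each block offers a choice between $K$ and a toll of $1/k$.

Let $q_j$ be the node of height $1$ in the first row of block $j$. Then $d(q_j)=\min(j/k,1)$. For $l<j$ the lane of $q_j$ passes above $q_l$, so it stays above the lane of $q_l$. If none of these lanes meets $K$, the lane of $q_{2k}$ costs $2$. Otherwise let $j$ be the least index whose lane meets $K$. This lane also pays the tolls in all blocks $l<j$, so it costs at least $1+(j-1)/k\ge(2-1/k)\,d(q_j)$.
\end{proof}

The second example adapts the binary tree of \cite{CHHR} to non-crossing paths.

\begin{pro}
If the obstacles may be disconnected, then Theorem \ref{strip} fails for every constant.
\end{pro}
\begin{proof}
Use alternating signs. We build a network of level $k$ with $2^k$ starts, each having a designated path. At level $0$ there is one path, with one marked node, its \emph{gate}.

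For level $k$, place one copy of level $k-1$ well above another. Lead all their paths into one node, then through $2^k$ distinct gates in a single row, and then into one node again. The paths of the upper copy use the lower half of these gates, and those of the lower copy use the upper half. The open nodes are those on the designated paths. The gates of each designated path form one obstacle of weight $1$, so $d\le1$ at every start.

The lanes from the upper copy lie above those from the lower copy. So either all upper lanes use gates in the upper half, or all lower lanes use gates in the lower half. In both cases every lane from one of the copies meets an obstacle of the other copy. By induction, some lane meets $k+1$ obstacles.
\end{proof}

\section{Summary}
We showed that among independent random convex obstacles in the plane, one navigation function is within a factor $20$ of the safest approaching path. This holds up to an arbitrarily small additive term and outside a set of starts of arbitrarily small area. The risk is that of the whole trajectory, and no separation of the obstacles is needed. The main tool is the halo. It is large enough that forgetting an obstacle outside it at most doubles the cost, and small enough that every start can pay for all the halos that contain it.

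The construction is not a closed formula, and we give no bound on the degree of the polynomial. The best constant in Theorem \ref{strip} lies between $2$ and $6$. A path that moves away from the target can be much safer than every approaching path, and we do not know whether a constant factor holds against such paths. The case of connected obstacles that are not inward connected also remains open.

\begin{thebibliography}{99}\small
\bibitem{AKL} B. Axelrod, L. P. Kaelbling and T. Lozano-P\'erez. Provably safe robot navigation with obstacle uncertainty. \emph{Int. J. Robotics Research} 37, 2018.
\bibitem{BK} S. Bereg and D. Kirkpatrick. Approximating barrier resilience in wireless sensor networks. \emph{ALGOSENSORS}, 2009.
\bibitem{CHHR} D. Q. Chen, D. Hathcock, D E. Hershkowitz and R. Ravi. The Steiner path aggregation problem. arXiv:2510.01392.
\bibitem{HSS} S. Hacohen, S. Shoval and N. Shvalb. Probability navigation function for stochastic static environments. arXiv:1508.06071.
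\bibitem{HB} M. B. Horowitz and J. W. Burdick. Optimal navigation functions for nonlinear stochastic systems. arXiv:1409.5993.
\bibitem{JSP} L. Janson, E. Schmerling and M. Pavone. Monte Carlo motion planning for robot trajectory optimization under uncertainty. arXiv:1504.08053.
\bibitem{KMRS} A. R. Karlin, M. S. Manasse, L. Rudolph and D. D. Sleator. Competitive snoopy caching. \emph{Algorithmica} 3, 1988.
\bibitem{KOR} J. Kleinberg, S. Oren and M. Raghavan. Planning with multiple biases. \emph{ACM Conf. on Economics and Computation}, 2017.
\bibitem{KR} D. E. Koditschek and E. Rimon. Robot navigation functions on manifolds with boundary. \emph{Adv. Appl. Math.} 11, 1990.
\bibitem{KLSS} N. Kumar, D. Lokshtanov, S. Saurabh and S. Suri. A constant factor approximation for navigating through connected obstacles in the plane. \emph{SODA}, 2021.
\bibitem{PGB} L. Paiola, G. Grioli and A. Bicchi. On the evaluation of collision probability along a path. arXiv:2311.08204.
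\bibitem{PKR} S. Paternain, D. E. Koditschek and A. Ribeiro. Navigation functions for convex potentials in a space with convex obstacles. arXiv:1605.00638.
\bibitem{SHS} O. Salzman, B. Hou and S. Srinivasa. Efficient motion planning for problems lacking optimal substructure. arXiv:1703.02582.
\bibitem{Sch} A. Schrijver. A combinatorial algorithm minimizing submodular functions in strongly polynomial time. \emph{J. Combin. Theory Ser. B} 80, 2000.
\bibitem{Top} D. M. Topkis. Minimizing a submodular function on a lattice. \emph{Operations Research} 26, 1978.
\end{thebibliography}

\appendix
\section*{Appendix}
Here we prove the two lemmas used in Section \ref{lanes}.

\begin{lemma}\label{exchange}
Let $E,Q$ start in row $i$ of a strip, with $E_i\le Q_i$. Let $F,G$ be sets of obstacles such that every member of $F$ lying above the start of $Q$ belongs to $G$. Let $F'$ be $F$ together with the members of $G$ lying below the start of $E$. Then
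$$v_{F'}(E\wedge Q)+v_G(E\vee Q)\le v_F(E)+v_G(Q).$$
\end{lemma}
\begin{proof}
We prove the inequality for each obstacle $K$ separately. Let $j_0,\dots,j_1$ be the rows at most $i$ that it occupies. If there are none, all terms vanish.

A \emph{labelling} of a path $P$ from row $i$ assigns to each of these rows a label $\zeta_j\in\{-1,0,1\}$. The label $-1$ is allowed if $K$ lies above the node of $P$, the label $0$ if the node is in $Z_K$, and the label $1$ if $K$ lies below it. By Proposition \ref{halo}(a), the heights in $\Z$ allowed for a label form an interval, and both ends of this interval are non-decreasing in the label. Hence, if $\zeta$ labels $E$ and $\xi$ labels $Q$, then $\zeta\wedge\xi$ labels $E\wedge Q$ and $\zeta\vee\xi$ labels $E\vee Q$.

Let $z(\zeta)$ be the number of maximal blocks of zeros. The labels $-1$ and $1$ are never consecutive, since a path cannot jump over $K$. Therefore
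$$2z(\zeta)=\sum_j|\zeta_j-\zeta_{j-1}|+\one[\zeta_{j_0}=0]+\one[\zeta_{j_1}=0].$$
Comparing term by term gives
\begin{equation}\label{tv}
z(\zeta\wedge\xi)+z(\zeta\vee\xi)\le z(\zeta)+z(\xi).
\end{equation}

Each block of zeros lies within one visit, and each visit that meets $K$ contains a block. So $n_K(P)$ is the minimum of $z$ over the labellings of $P$. It is attained by putting zeros exactly on the visits that meet $K$. If $j_1<i$, then $b_K=0$ and Eq.~\ref{tv} finishes the proof.

Let $j_1=i$. If $\zeta_i=0$ and $b_K(P)=0$, then $z(\zeta)\ge n_K(P)+1$. So for a flag $f\in\{0,1\}$,
$$n_K(P)-fb_K(P)=\min_\zeta\big(z(\zeta)-f\one[\zeta_i=0]\big).$$
Let $f,f',g$ indicate whether $K$ belongs to $F,F',G$. Take minimizing labellings $\zeta$ of $E$ and $\xi$ of $Q$, for the flags $f$ and $g$. By Eq.~\ref{tv} it suffices to show that
\begin{multline*}
f'\one[\zeta_i\wedge\xi_i=0]+g\one[\zeta_i\vee\xi_i=0]\\
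\ge f\one[\zeta_i=0]+g\one[\xi_i=0].
\end{multline*}
If $\zeta_i\le\xi_i$, this holds because $f'\ge f$. Since $E_i\le Q_i$, only two other cases are possible. If $(\zeta_i,\xi_i)=(1,0)$, then $K$ lies below the start of $E$, so $f'\ge g$. If $(\zeta_i,\xi_i)=(0,-1)$, then $K$ lies above the start of $Q$, so $g\ge f$. These are the required inequalities.
\end{proof}

\begin{lemma}\label{merge}
Consider two families of pairwise non-crossing paths on the cylinder, called old and new. Each new path can be continued along an old path from the first node at which it meets one, so that the two families together are non-crossing.
\end{lemma}
\begin{proof}
We work with all lifts, and our rule is invariant under shifts. A new path that meets no old path is unchanged, and is comparable with all old paths. Let a new path $\nu$ first meet an old path in row $i=i(\nu)$. The old paths through that node are totally ordered on the rows at most $i$. Among those that are present in row $i+1$ and below $\nu$ there, let $\sigma$ be the highest in this order. If there is none, or if $\nu$ starts in row $i$, let $\sigma$ be the lowest old path through the node. Let $\nu^*$ follow $\nu$ and then $\sigma$.

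Let $\mu$ be old. If $\mu$ and $\nu$ are not both present in row $i+1$, then $\nu^*$ agrees with $\sigma$ on the common rows, and is comparable with $\mu$. Otherwise $\mu$ is strictly on one side of $\nu$ in all common rows greater than $i$. If $\mu_i\ne\nu_i$, then $\mu$ is on that side in row $i$ too, and so it is on that side of $\sigma$. Suppose $\mu_i=\nu_i$. If $\mu$ comes from below, then $\mu\le\sigma$ on the rows at most $i$, by the choice of $\sigma$. If it comes from above, then either $\sigma$ is lowest or $\sigma_{i+1}<\mu_{i+1}$, and $\sigma\le\mu$ on these rows. So $\nu^*$ is comparable with every old path.

Now let $\nu\le\omega$ be new, not both unchanged, and let $i$ be the largest row in which one of them meets an old path. On the rows at most $i$, one of $\nu^*,\omega^*$ agrees with an old path, so they are comparable there. This suffices unless both are present in row $i+1$. In that case, if $\nu_i<\omega_i$, comparability gives $\nu^*\le\omega^*$. If $\nu_i=\omega_i$, both merge at the same node. Every old path that comes from below $\nu$ also comes from below $\omega$, and again $\nu^*\le\omega^*$.
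\end{proof}

\end{document}
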